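# A Hidden Spin Glass in Weakly Disordered Neuronal-Synaptic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ongoing Hebbian plasticity can sustain activity in a random recurrent network that would otherwise fall silent. We ask how little plasticity suffices in the model of Clark and Abbott, and we answer rigorously for large networks with sufficiently weak quenched disorder $g$. The critical plasticity strength is $k_0-\sqrt2P_*g/q_0+O(g^2)\approx2.017-1.364g$. Here $k_0$ and $q_0$ are single-neuron constants, and $P_*$ is the ground-state constant of the Sherrington–Kirkpatrick (SK) spin glass, which appears although the quenched couplings are fully asymmetric. Below this line, every trajectory decays. Just above it there are exponentially many stable fixed points, even in a strip where dynamical mean-field theory has no nonzero solution. As $g\to0$, their log-number per neuron tends to the SK entropy, including its replica-symmetry-breaking part. These states are hidden. Suppose a bounded initial condition is chosen after testing the couplings on $o(N)$ activity patterns, where $N$ is the number of neurons. Then the optimal threshold for persistent activity is $k_0-P_*g/q_0+O(g^2)$. The slopes of the two lines differ by exactly a factor of $\sqrt2$.

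## I. Introduction

Hebbian plasticity is a form of positive feedback: a pattern of activity strengthens the synapses that reproduce it. If this feedback is strong enough, a circuit can stay active even though its fixed connections are too weak to keep it so. Clark and Abbott [1] studied this effect by adding decaying Hebbian couplings of strength $k$ to the random network of Sompolinsky, Crisanti and Sommers [2], whose fixed couplings have strength $g$. Using dynamical mean-field theory (DMFT), they located a boundary at $g<1$ below which they describe the network as globally quiescent. They also counted stable fixed points, adapting a calculation of Stern, Sompolinsky and Abbott [3].

Both calculations lead to the corner $(g,k)=(0,2.02)$ of the phase diagram. Clark and Abbott observed that fixed points there become marginal through an outlier of the Jacobian, whereas their count assumes a marginal bulk. They suggested that the count might fail near this corner, and they raised the possibility of a glassy phase.

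Here we determine how far the quiescence boundary can be lowered near that corner. We prove a lower bound on $k$ that applies to every kind of persistent activity, and we construct stable fixed points that attain it to first order in $g$. The true boundary lies strictly inside the region where DMFT predicts silence. The reason is that DMFT takes the recurrent input to be Gaussian across neurons, while the patterns that need the least plasticity are rare ones, aligned with the couplings as well as possible. We count these states, and we find a second sharp boundary that separates the states one can reach from those that merely exist.

Fixed points of asymmetric random networks have mostly been counted on average. Touboul [4] recently proved a formula for the mean number of equilibria of the nonplastic network. Marino, Livi and Politi [5] estimated the mean number of stable fixed points of weakly coupled double-well units. Typical counts in non-gradient systems have been computed with replicas, for example in Ref. [6]. We know of no earlier proof that stable fixed points of a fully asymmetric network are counted by Parisi's formula. The idea that the gain threshold of a soft-spin system encodes an Ising energy is familiar from coherent Ising machines, whose couplings are symmetric [7]. Our main new tools are a way to turn approximate fixed points into exact stable ones when the pattern depends on the couplings, and an exact coupling between asymmetric and symmetric Gaussian matrices.

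## II. Model

There are $N$ neurons with pre-activations $x$ and activations $m=\tanh x$. The dynamics are

$$(1+\partial_t)x=(J+A)m,\qquad (1+p\,\partial_t)A=\frac kN\,mm^{T}. \tag{1}$$

The quenched couplings are $J=gG$, with independent entries $G_{ij}\sim\mathcal N(0,1/N)$. We take $p>0$ and $0<k\le3$.

We write $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. An overline denotes an average over neurons. The Euclidean, operator and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The letters $c,C$ denote positive absolute constants that may change from line to line. "With high probability" refers to $N\to\infty$ at fixed $g,k,p$. Since $\|G\|_{\rm op}\to2$, we work on the event $\|G\|_{\rm op}\le4$.

At a fixed point, $A=kmm^T/N$ and

$$x=Jm+sm,\qquad s=k\|m\|^2. \tag{2}$$

A fixed point is *stable* if all $N+N^2$ eigenvalues of its Jacobian have negative real part. Let $\mathcal N$ be the number of nonzero stable fixed points.

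Define

$$f(q)=\sqrt q\,\operatorname{artanh}\sqrt q=q+\frac{q^2}3+\frac{q^3}5+\cdots,\qquad K(q)=\frac{f(q)}{q^2}.$$

At $g=0$, the state $m=\sqrt q\,\sigma$ with $\sigma\in\{\pm1\}^N$ is a fixed point exactly when $K(q)=k$. The function $K$ diverges at $0$ and $1$ and satisfies $K''\ge2$. It therefore has a unique minimum $k_0=K(q_0)$, and

$$K(q)\ge k_0+(q-q_0)^2,\qquad k_0\approx2.017,\quad q_0\approx0.791. \tag{3}$$

At $k=k_0$, all $2^N$ patterns appear together in a fold bifurcation. Disorder separates them according to their alignment with the couplings,

$$H(\sigma)=\langle\sigma,G\sigma\rangle .$$

This is an SK Hamiltonian. Its maximum converges to $a_*=\sqrt2P_*$, where $P_*\approx0.7632$. Its free energy and entropy are

$$\Phi(\beta)=\lim_{N\to\infty}\frac1N\log Z(\beta),\qquad S(a)=\inf_{\beta\ge0}\,[\Phi(\beta)-\beta a],$$

where $Z(\beta)=\sum_\sigma e^{\beta NH(\sigma)}$. Appendix A states the known results that we use.

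## III. Phase diagram

All the boundaries belong to one family of lines through the corner,

$$k_a=k_0-\frac{a\,g}{q_0}.$$

Throughout, $0<g\le g_0$ for a small absolute constant $g_0$.

**Theorem 1 (existence).** *With high probability:*

*(a) If $k\le k_{a_*}-Cg^2$, every trajectory of Eq. (1) converges to $(x,A)=(0,0)$.*

*(b) If $k_{a_*}+Cg^2\le k\le3$, then $\mathcal N\ge e^{gN/2}$.*

**Theorem 2 (number).** *Fix $a,\varepsilon>0$. Let $k=k_a$, with $g$ sufficiently small depending on $a$ and $\varepsilon$.*

*(a) If $a<a_*$, then $|N^{-1}\log\mathcal N-S(a)|\le\varepsilon$ with high probability.*

*(b) If $a<\sqrt{2\log2}$, then $N^{-1}\log\mathbb E\mathcal N\ge\log2-a^2/2-\varepsilon$ for large $N$.*

The entropy $S(a)$ equals $\log2-a^2/2$ for $0\le a\le1/\sqrt2$. It is strictly smaller beyond that point, where replica symmetry is broken. There the typical number of stable fixed points is exponentially smaller than the mean. For $a_*<a<\sqrt{2\log 2}$, the mean is exponentially large although a typical network is globally quiescent.

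To say which states can be reached, we call an evaluation of $Jv$ at a chosen vector $v$ a *probe*. It corresponds to clamping the activations and recording the input to every neuron, since $A$ is known from the activity history. A *procedure* makes probes adaptively, with unlimited computation and independent randomness, and has no other access to $J$. Initial conditions independent of $J$ need no probes. A discretized simulation needs one probe per step, even with feedback inputs or with the annealing of $g$ used in Ref. [1].

**Theorem 3 (access).**

*(a) Let $k\le k_{P_*}-Cg^2$ and fix $R$. If a procedure makes $o(N)$ probes and outputs an initial state with $\|x\|+\|A\|_F\le R$, then with high probability the trajectory converges to $(0,0)$.*

*(b) Let $k_{P_*}+Cg^2\le k\le3$. There is a procedure that makes $O(N^{2/3})$ probes and, with high probability, outputs a state with $\|x\|+\|A\|_F\le7$ in the basin of a nonzero stable fixed point.*

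For comparison, the single-site equation of Ref. [1] is

$$(1+\partial_t)x(t)=\eta(t)+\frac kp\int_0^\infty e^{-\tau/p}\,\Gamma(\tau)\,m(t-\tau)\,d\tau. \tag{4}$$

Here $\Gamma(\tau)=\mathbb E[m(t)m(t+\tau)]$, and $\eta$ is centered Gaussian with covariance $g^2\Gamma$. Its stationary solutions include the static ones, with any rule for choosing among the branches of $x(\eta)$.

**Proposition 4 (mean-field states).** *If $k\le k_{\sqrt{2/\pi}}-Cg^2$, Eq. (4) has no nonzero stationary solution.*

As $k$ decreases at small $g$, we therefore cross the following lines, each up to $O(g^2)$.

| $a$ | $k_a$ | Below this line |
|---|---|---|
| $P_*$ | $2.017-0.965g$ | persistent activity cannot be reached with $o(N)$ probes |
| $\sqrt{2/\pi}$ | $2.017-1.009g$ | DMFT is guaranteed to have only the zero solution |
| $\sqrt2P_*$ | $2.017-1.364g$ | the network is globally quiescent |

Between the last two lines, DMFT predicts silence, yet the network has exponentially many stable fixed points.

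## IV. Quiescence

### A. A Lyapunov function

The dynamics are not a gradient flow, but they obey an exact balance law. In the spirit of Dong and Hopfield [8], set

$$V=\overline{\log\cosh x_i}+\frac p{2k}\|A\|_F^2 .$$

Write $q=\|m\|^2$ and $\Delta=A-kmm^T/N$. Differentiating along Eq. (1) and completing the square gives

$$\dot V=-F(m)-\frac1k\|\Delta\|_F^2,\qquad F(m)=\langle m,x\rangle-\langle m,Jm\rangle-kq^2. \tag{5}$$

**Lemma 5.** *Let $\sigma$ be the sign pattern of $m$, and let $r=\|m-\sqrt q\,\sigma\|$. If $q\le1/4$, then $F(m)\ge q/8$. If $q\ge1/4$, then*

$$F(m)\ge q^2\Big[k_{H(\sigma)}-k-Cg^2+\tfrac12(q-q_0)^2+\tfrac16r^2\Big]. \tag{6}$$

*Proof.* For $q\le1/4$, we have $F\ge q(1-4g-kq)\ge q/8$.

For the other case, use $f''\ge2/3$ and $|m_i^2-q|\ge\sqrt q\,\big||m_i|-\sqrt q\big|$ to get

$$\langle m,x\rangle=\overline{f(m_i^2)}\ge f(q)+\tfrac13qr^2 .$$

Also,

$$\langle m,Jm\rangle\le gqH(\sigma)+8g\sqrt q\,r\le gqH(\sigma)+\tfrac16qr^2+96g^2 .$$

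Finally, $|H|\le4$ and $q\ge1/4$ imply

$$gH/q\le gH/q_0+\tfrac12(q-q_0)^2+Cg^2.$$

Combining these bounds with Eq. (3) gives Eq. (6). ∎

**Lemma 6.** *Let $\gamma>0$ and $\delta\ge0$. Whenever $F(m)+\delta\ge\gamma q$, we have $\dot V\le\delta-V/\tau_0$, where $\tau_0$ depends only on $\gamma,k,p$.*

*Proof.* We have $\overline{\log\cosh x_i}\le\langle m,x\rangle\le F+4q$ and $\|A\|_F^2\le2\|\Delta\|_F^2+2k^2q^2$. Since $q\le(F+\delta)/\gamma$, it follows that

$$V\le\tau_0\big(F+\delta+\|\Delta\|_F^2/k\big)=\tau_0(\delta-\dot V).\qquad∎$$

*Proof of Theorem 1(a).* With high probability, $H(\sigma)\le a_*+g$ for all $\sigma$. If the constant in the theorem is large enough, Lemma 5 gives $F(m)\ge g^2q/4$ for all $m$. By Lemma 6, $V$ decays exponentially. ∎

### B. Mean-field states

*Proof of Proposition 4.* Let $q=\Gamma(0)>0$. Multiply Eq. (4) by $m(t)$ and average. The term $\mathbb E[m\dot x]$ is the derivative of $\mathbb E\log\cosh x$, so it vanishes. Since $|\Gamma(\tau)|\le q$,

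$$\mathbb E[mx]-\mathbb E[m\eta]-kq^2\le0 .$$

Put $r^2=\mathbb E(|m|-\sqrt q)^2$. Because $\eta$ is Gaussian with variance $g^2q$,

$$\mathbb E[m\eta]\le\sqrt q\,\mathbb E|\eta|+g\sqrt q\,r=gq\sqrt{2/\pi}+g\sqrt q\,r .$$

Also $\mathbb E[m\eta]\le gq$. The proof of Lemma 5 now applies, with expectations in place of averages and $\sqrt{2/\pi}$ in place of $H(\sigma)$. It shows that $\mathbb E[mx]-\mathbb E[m\eta]-kq^2>0$, a contradiction. ∎

The same proof covers the slow approximation of Ref. [1], in which the integral term is replaced by $k\Gamma(0)m(t)$.

## V. Fixed points

Lemma 5 suggests that a pattern $\sigma$ supports a fixed point once $k$ exceeds $k_{H(\sigma)}$. There are two obstacles. The collective amplitude is close to a fold, so it responds strongly to perturbations. In addition, at any fixed $g>0$, a small fraction of neurons can receive inputs large enough to overturn them. We deal with these in turn.

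### A. Single-neuron response

Fix $\theta=1/20$. For $s\in[3/2,3]$, the function $u-s\tanh u$ is convex on $u\ge0$, and its minimum is below $-0.2$. For $y\ge-2\theta$, let $X(y,s)$ be the largest root of $X-s\tanh X=y$, and set

$$\psi=\tanh X,\qquad b=\cosh^2X-s .$$

Then $b\ge c$ and $\psi^2\ge1/3$, and

$$\partial_y\psi=1/b,\qquad\partial_s\psi=\psi/b.$$

The functions $\psi$, $\partial_s\psi$ and $1/b$ are uniformly Lipschitz in $y$. For $y<-2\theta$ we set $\psi(y,s)=\psi(-2\theta,s)$.

Let $\bar q(s)=\psi(0,s)^2$, $\bar b(s)=b(0,s)$ and $\kappa(s)=s/\bar q(s)=K(\bar q(s))$. The minimum of $\kappa$ is $k_0$, attained at $s_0=k_0q_0\approx1.596$. Since $\bar q'=2\bar q/\bar b$ and $K''\ge2$,

$$\bar q(s)\,\kappa'(s)=1-\frac{2s}{\bar b(s)}\ge c\,(s-s_0)\qquad(s\ge s_0). \tag{7}$$

In particular, $\bar b(s_0)=2s_0$.

### B. The collective fold

**Lemma 7.** *For each $\sigma$ there is a map $M_\sigma$, not depending on $J$, such that $m\mapsto M_\sigma(Jm)$ is a $\frac12$-contraction on $\|m\|\le1$. Its fixed point $m(\sigma)$ has the following properties.*

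*(i) If $\sigma$ and $\sigma'$ differ at a fraction $\rho$ of the neurons, then $\|m(\sigma)-m(\sigma')\|\le C\sqrt\rho$.*

*(ii) Suppose that $k\ge k_{H(\sigma)}+Cg^2$ and that $\sigma_i(Jm(\sigma))_i\ge-2\theta$ for every $i$. Then $m(\sigma)$ is the activation of a stable fixed point with signs $\sigma$. Its basin contains all states with symmetric $A$ within distance $e^{-C'\sqrt N}$, where $C'$ depends on $g,k,p$.*

*Proof.* **Construction.** For an input $h$ with $\|h\|\le4g$, define

$$Q(s)=\overline{\psi(\sigma_ih_i,s)^2},\qquad\kappa_{\sigma,h}(s)=s/Q(s).$$

Both $\kappa_{\sigma,h}$ and its derivative in $s$ change by at most $C\,\overline{|\sigma_ih_i-\sigma_i'h_i'|}$ when $(\sigma,h)$ is replaced by $(\sigma',h')$.

Let $s_1=s_0+Lg$, with $L$ a large absolute constant. The constants in this step do not depend on $L$. Comparing with $h=0$ and using Eq. (7) gives $\kappa_{\sigma,h}'\ge cLg$ on $[s_1,3]$. Also $\kappa_{\sigma,h}(3)>3\ge k$.

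Let $s(\sigma,h)$ be the smallest $s\in[s_1,3]$ with $\kappa_{\sigma,h}(s)\ge k$, and put

$$M_\sigma(h)_i=\sigma_i\,\psi\big(\sigma_ih_i,\,s(\sigma,h)\big).$$

By Cauchy–Schwarz, $\overline{|\sigma_ih_i-\sigma_i'h_i'|}\le\|h-h'\|+8g\sqrt\rho$. Hence

$$|s(\sigma,h)-s(\sigma',h')|\le\frac C{Lg}\big(\|h-h'\|+8g\sqrt\rho\big).$$

For $L$ large and then $g$ small, this gives

$$\|M_\sigma(h)-M_{\sigma'}(h')\|\le C\sqrt\rho+\frac{\|h-h'\|}{8g}.$$

Since $\|J\|_{\rm op}\le4g$, the contraction property and (i) follow.

**The amplitude equation.** Write $m=m(\sigma)$, $h=Jm$ and $s=s(\sigma,h)$. Constants in this step may depend on $L$.

Suppose that $s=s_1$. Then $\|m-\sqrt{q_0}\,\sigma\|=O(g)$, so $\langle\sigma,h\rangle=g\sqrt{q_0}\,H(\sigma)+O(g^2)$. For all real $y$,

$$\psi(y,s)^2=\bar q(s)+\frac{2\sqrt{\bar q(s)}}{\bar b(s)}\,y+O(y^2).$$

Using $\bar b(s_0)=2s_0$, we obtain $Q(s_1)=\bar q(s_1)+gq_0H(\sigma)/s_0+O(g^2)$. Since $\kappa(s_1)=k_0+O(g^2)$,

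$$\kappa_{\sigma,h}(s_1)=k_0-gH(\sigma)/q_0+O(g^2)<k,$$

which contradicts the definition of $s$.

Thus $s>s_1$ and $s=k\|m\|^2$. Because $\sigma_ih_i\ge-2\theta$, the vector $x_i=\sigma_iX(\sigma_ih_i,s)$ solves Eq. (2).

**Stability.** Let $\Lambda=\operatorname{diag}(\cosh^2x_i)$, and let $\Pi$ be the orthogonal projector onto $m$. We claim that

$$\Lambda-s-2s\Pi\succeq5g. \tag{8}$$

With $b_i=\cosh^2x_i-s$, the rank-one criterion shows that Eq. (8) is equivalent to

$$\frac{2s}{\|m\|^2}\;\overline{\Big(\frac{m_i^2}{b_i-5g}\Big)}\le1 .$$

By the Lipschitz bounds, the left side is at most $2s/\bar b(s)+Cg$, with $C$ independent of $L$. By Eq. (7), this is at most $1-cLg+Cg<1$.

In the linearized dynamics, the antisymmetric part of $\delta A$ decays autonomously at rate $1/p$. It is therefore enough to consider symmetric $\delta A$. Put $u=\Lambda^{-1}\delta x$ and $Y=(um^T+mu^T)/N$. Then

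$$\partial_t\delta x=(-\Lambda+J+s\Pi)u+\delta A\,m,\qquad p\,\partial_t\delta A=-\delta A+kY .$$

We have $\operatorname{tr}(\delta A\,Y)=2\langle u,\delta A\,m\rangle$ and $\frac k2\|Y\|_F^2=\langle u,(s+s\Pi)u\rangle$. These identities give

$$\frac d{dt}\Big[\tfrac12\langle\delta x,u\rangle+\frac p{4k}\|\delta A\|_F^2\Big]=-\langle u,(\Lambda-s-2s\Pi-J)u\rangle-\frac{\|\delta A-kY\|_F^2}{2k}. \tag{9}$$

By Eq. (8), the right side is at most $-g\|u\|^2-\|\delta A-kY\|_F^2/2k$, which is negative definite. The fixed point is therefore stable for every $p$.

Finally, $\|x\|\le4$ implies $\Lambda\preceq e^{8\sqrt N}$. The two quadratic forms in Eq. (9) are thus comparable in size to $\|\delta x\|^2+\|\delta A\|_F^2$, within factors $e^{O(\sqrt N)}$. Second derivatives of the vector field near the fixed point are at most polynomial in $N$. The bracket in Eq. (9) is therefore a strict Lyapunov function for the nonlinear dynamics on a ball of radius $e^{-O(\sqrt N)}$. This gives the claim about the basin. ∎

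### C. Repairing the rare neurons

We now flip the neurons that violate the input condition in Lemma 7(ii). Each round of flips changes the inputs of the other neurons, and we must show that the cascade ends. The difficulty is that the starting pattern depends on $G$. What saves us is that it depends only weakly on any small set of rows.

For a set $B$ of neurons, let $G^B$ be $G$ with the rows in $B$ set to zero. Consider a random pair $(G,\sigma)$ whose law has density $w(G,\sigma)$ with respect to the Gaussian law times counting measure. We call the pair *$\beta$-insensitive* if, for every $B$, there is a function $w_B\ge0$ with $\sum_\sigma\mathbb E\,w_B(G^B,\sigma)\le1$ and

$$w(G,\sigma)\le e^{8\beta\sqrt{|B|N}}\,w_B(G^B,\sigma)\qquad\text{whenever }\|G\|_{\rm op}\le4. \tag{10}$$

Deleting the rows in $B$ changes each $NH(\sigma)$ by at most $4\sqrt{|B|N}$. The following pairs are therefore $\beta$-insensitive, with $w_B$ given by the same formula as $w$:

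- a sample from the Gibbs measure $\mu_G(\sigma)=e^{\beta NH(\sigma)}/Z(\beta)$;
- such a sample followed by independent random flips;
- the planted pair, $w=2^{-N}e^{\beta NH(\sigma)-N\beta^2/2}$;
- a pattern independent of $G$, with $\beta=0$.

**Lemma 8.** *Let $(G,\sigma)$ be $\beta$-insensitive, and let a procedure that is given $\sigma$ make at most $\sqrt N$ probes. Except with probability $o(1)$, on the event $\|G\|_{\rm op}\le4$,*

$$\frac1N\sum_{i\in B}(Gv)_i^2\le48(1+\beta)\sqrt{|B|/N}\;\|v\|^2$$

*for every set $B$ and every $v$ in the span of the probes.*

The proof is in Appendix B. The factor $\sqrt{|B|/N}$ makes the cascade converge quadratically. Correcting violations in ever smaller rounds is reminiscent of the perceptron algorithm of Kim and Roche [9].

**Proposition 9.** *Let $(G,\sigma)$ be $\beta$-insensitive with $\beta\le1/g$. Let $\sigma^0$ be computed from $\sigma$ with at most $\sqrt N/2$ probes. Except with probability $o(1)$, the following holds. If $\|G\|_{\rm op}\le4$ and $k\ge k_{H(\sigma^0)}+Cg^2$, then $O(\log^2N)$ further probes produce a pattern that satisfies the hypotheses of Lemma 7(ii). This pattern differs from $\sigma^0$ at no more than $Cg^2N$ neurons.*

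*Proof.* In round $t=0,1,\dots$, iterate $m\mapsto M_{\sigma^t}(Jm)$ from $m=0$ for $\lceil\log_2N\rceil$ steps. The result $m^t$ satisfies $\|m^t-m(\sigma^t)\|\le1/N$. Probe $h^t=Jm^t$, and set

$$\theta_t=\theta(1-2^{-t-1}),\qquad B_t=\{i:\sigma_i^th_i^t<-\theta_t\},\qquad\rho_t=|B_t|/N .$$

Stop if $B_t$ is empty. Otherwise, flip the signs in $B_t$ to obtain $\sigma^{t+1}$. So that the procedure is defined for every $G$, abort after $\log_2N$ rounds, or if an input has norm above $4g$. Lemma 8 then applies.

Chebyshev's inequality gives $\rho_0\le Cg^2$. After the flips in round $t$, every neuron has $\sigma_i^{t+1}h_i^t\ge-\theta_t$. Each $i\in B_{t+1}$ therefore has

$$|h_i^{t+1}-h_i^t|\ge\theta_{t+1}-\theta_t=\theta\,2^{-t-2}.$$

By Lemma 7(i) and $\rho_t\ge1/N$, we have $\|m^{t+1}-m^t\|^2\le C\rho_t$. Lemma 8 now gives

$$\rho_{t+1}\,\theta^2\,4^{-t-2}\le Cg^2(1+\beta)\sqrt{\rho_{t+1}}\;\rho_t .$$

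Since $\beta\le1/g$ and $g$ is small, $\rho_{t+1}\le16^t\rho_t^2$. The numbers $\alpha_t=16^{t+1}\rho_t$ thus satisfy $\alpha_{t+1}\le\alpha_t^2$ and $\alpha_0\le1/2$. The procedure stops within $\log_2\log_2N+2$ rounds, and $\sum_t\rho_t\le2\rho_0\le Cg^2$.

In the last round, $\sigma_i^th_i^t\ge-\theta$ for all $i$, and each entry of $h^t$ is within $4g/\sqrt N$ of the corresponding entry of $Jm(\sigma^t)$. This is the input condition of Lemma 7(ii). The flips change $H$ by at most $8\|\sigma^t-\sigma^0\|\le Cg$. They therefore change $k_H$ by at most $Cg^2$, which we absorb into the constant. ∎

### D. Counting

Call a pattern *good* if it differs from the signs of some nonzero stable fixed point at no more than $Cg^2N$ neurons. One fixed point accounts for at most $e^{CNg^2\log(1/g)}$ good patterns. Suppose that, given $G$, a random pattern is good with probability at least $1/2$, and that each good pattern counted has probability at most $e^{-N\nu}$. Then

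$$\mathcal N\ge\tfrac12\exp\big[N\big(\nu-Cg^2\log(1/g)\big)\big]. \tag{11}$$

*Proof of Theorem 1(b).* Sample from the Gibbs measure at $\beta=1/g$. The probability that $H\le\max H-g$ is at most $2^Ne^{-N}$.

Now flip each sign independently with probability $g$. By Appendix A(iii), this multiplies $H$ by $(1-2g)^2$ up to $o(1)$, so $H\ge a_*-Cg$ with high probability. By Proposition 9, the resulting pattern is good with high probability. Given $G$, no pattern has probability above $(1-g)^N$. Equation (11) with $\nu=g$ completes the proof. ∎

*Proof of Theorem 2(a).* Take $\delta>0$ small, and let $\beta$ be the smallest solution of $\Phi'(\beta)=a+2\delta$. It stays bounded as $\delta\to0$. Since $\Phi$ is differentiable, a Chernoff bound shows that a Gibbs sample has $|H-a-2\delta|\le\delta$ with high probability.

For small $g$, Proposition 9 shows that the sample is also good with high probability. Each such pattern has Gibbs weight at most

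$$\exp\big[-N\big(S(a+2\delta)-\beta\delta-o(1)\big)\big].$$

The function $S$ is concave and finite below $a_*$, hence continuous there. Equation (11) gives the lower bound. The upper bound is proved in Appendix C. ∎

*Proof of Theorem 2(b).* Use the planted pair with $\beta=a+2\delta$. Under this law, $G$ is a copy of the original Gaussian matrix plus $\beta\sigma\sigma^T/N$. With high probability, $\|G\|_{\rm op}\le4$ and $|H(\sigma)-\beta|\le\delta$, and $\sigma$ is good by Proposition 9.

On this event, $w\le2^{-N}e^{N(\beta^2/2+\beta\delta)}$. Under the original law, the expected number of good patterns is therefore at least $\frac12\,2^Ne^{-N(\beta^2/2+\beta\delta)}$. Divide by $e^{CNg^2\log(1/g)}$, and take $\delta$ and then $g$ small. ∎

## VI. Reaching the fixed points

Probes reveal products with $J$ but not with $J^T$. This restriction has been studied in numerical linear algebra [10]. Here its cost can be computed exactly. Recall that a matrix from the Gaussian orthogonal ensemble (GOE) is symmetric, with variance $1/N$ off the diagonal and $2/N$ on it.

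**Lemma 10.** *For any procedure making at most $T\le N$ probes, there is a GOE matrix $W$ on the same probability space, independent of the procedure's own randomness, with the following properties.*

*(i) For all $v$ in the span of the probes,*

$$\big|\langle v,Gv\rangle-\tfrac12\langle v,Wv\rangle\big|\le\epsilon_N\|v\|^2,\qquad\text{where }\mathbb E\epsilon_N\le2\sqrt{T/N}.$$

*(ii) For each probed $v$, the vector $Wv$ can be computed from the probes and answers up to that time.*

*Proof.* Condition on the procedure's randomness. Orthonormalize the probes in the Euclidean inner product. Pad them with further probes to obtain a basis $e_1,\dots,e_N$, with each $e_t$ determined by the earlier answers. Given the past, $z_t=Ge_t$ has law $\mathcal N(0,I/N)$. This is the standard conditioning property of Gaussian matrices [11, 12].

Let $y_t$ be the part of $z_t$ orthogonal to $e_1,\dots,e_t$, and let $d_t=e_t^Tz_t$. Define

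$$W=\sum_{t=1}^N\big(e_ty_t^T+y_te_t^T+\sqrt2\,d_t\,e_te_t^T\big).$$

Fix a symmetric matrix $\Theta$. Given the past, the $t$-th term of $\operatorname{tr}(\Theta W)$ is a centered Gaussian $\chi_t$ with variance

$$v_t=\frac1N\Big[4\sum_{j>t}(e_j^T\Theta e_t)^2+2(e_t^T\Theta e_t)^2\Big].$$

This variance is determined by the past, because the sum over $j>t$ is the squared norm of the part of $\Theta e_t$ orthogonal to $e_1,\dots,e_t$. The total $\sum_tv_t=2\|\Theta\|_F^2/N$ is deterministic. Applying the bounded martingale $\exp\sum_{j\le t}(\mathrm i\chi_j+v_j/2)$ gives

$$\mathbb Ee^{\mathrm i\operatorname{tr}\Theta W}=e^{-\|\Theta\|_F^2/N}.$$

Hence $W$ is GOE. Terms with index above $t$ annihilate $e_t$, which proves (ii).

For $v=\sum_{t\le T}c_te_t$, expanding both quadratic forms gives

$$v^TGv-\tfrac12v^TWv=\sum_{j<t}c_jc_t\,e_j^Tz_t+\big(1-2^{-1/2}\big)\sum_tc_t^2d_t .$$

This is the quadratic form of a $T\times T$ triangular matrix with independent centered Gaussian entries of variance at most $1/N$. By Jensen's inequality, its expected norm is at most that of a full matrix with independent $\mathcal N(0,1/N)$ entries. That is at most $2\sqrt{T/N}$, which proves (i). ∎

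Since $\frac12\max_\sigma\langle\sigma,W\sigma\rangle\to P_*$, every pattern found with $o(N)$ probes has $H\le P_*+o(1)$. The true maximum is larger by a factor of $\sqrt2$.

*Proof of Theorem 3(a).* Take $\gamma=g^2/4$ in Lemma 6, and let $\delta=1/(16\tau_0)$. Choose $t_*$ such that $(R+pR^2/2k)\,e^{-t_*/\tau_0}\le1/16$.

In the norm $\|x\|+\|A\|_F$, the trajectory and its Euler approximations with small step stay in a ball whose radius is independent of $N$. On this ball, the vector field, $F$ and $q$ are Lipschitz with constants independent of $N$. We can therefore choose a step size, independent of $N$, such that at every $t\le t_*$ the value of $F-\gamma q$ is within $\delta$ of its value at the nearest Euler iterate.

Extend the procedure so that it computes these iterates and also probes their sign patterns. It still makes $o(N)$ probes. By Lemma 10, with high probability all these patterns have $H\le P_*+g$. Lemma 5 then gives $F\ge\gamma q$ at every iterate, so $F+\delta\ge\gamma q$ along the trajectory up to time $t_*$.

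Lemma 6 now gives $V(t_*)\le1/8$. Since $\tanh^2x\le2\log\cosh x$, we have $q\le1/4$ whenever $V\le1/8$. In that region, Lemmas 5 and 6 show that $V$ decays exponentially. ∎

*Proof of Theorem 3(b).* By Lemma 10(ii), a procedure can run Montanari's algorithm on $W$, using one probe per matrix product. By Appendix A(ii), a bounded number of probes yields $z\in[-1,1]^N$ with $\frac12\langle z,Wz\rangle\ge P_*-g$.

Probe $z$ and round it at random. By Lemma 10(i) and Appendix A(iii), the resulting pattern has $H\ge P_*-2g$ with high probability. Proposition 9, with $\beta=0$, turns it into a pattern $\sigma$ that satisfies the hypotheses of Lemma 7(ii).

A further $\lceil N^{2/3}\rceil$ steps of the contraction give $\hat m$ within $2^{-N^{2/3}}$ of $m(\sigma)$. The state

$$x=J\hat m+k\|\hat m\|^2\hat m,\qquad A=k\hat m\hat m^T/N$$

then lies in the basin described in Lemma 7(ii), and it satisfies the stated norm bound. ∎

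## VII. Discussion

At weak disorder, Hebbian plasticity keeps neuronal amplitudes nearly uniform. The survival of a pattern then reduces, to first order, to one global condition on its Ising energy. This is why a Parisi formula appears in a network whose dynamics are not a gradient flow. The mode that folds is the collective one, $\Pi$ in Eq. (8), in agreement with the outlier found in Ref. [1].

The results support the suggestion of a glassy phase in a static sense: the number of stable states follows the replica-symmetry-breaking solution of the SK model. They also show that agreement between DMFT and simulations does not establish global quiescence. In the hidden strip, both report silence. By Theorem 3(a), no choice of bounded inputs or annealing schedule changes this outcome within $o(N)$ simulation steps.

Our results are limited to Gaussian couplings, $k\le3$ and small $g$. We have not made $g_0$ explicit, and the boundaries are located only up to $O(g^2)$. We do not know whether the gap between existence and access persists for all $g<1$, or whether the hidden strip also contains chaotic attractors. Theorem 1(a) does show that no attractor of any kind can improve the slope $\sqrt2P_*/q_0$.

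## Appendix A: Spin-glass results

**(i) Thermodynamics.** For a GOE matrix $W$, $\frac12\max_\sigma\langle\sigma,W\sigma\rangle\to P_*$ in probability. Since $(G+G^T)/\sqrt2$ is GOE, $\max H\to\sqrt2P_*$.

The limit defining $\Phi(\beta)$ holds in probability and is given by Parisi's formula at inverse temperature $\sqrt2\beta$ [13, 14]. The function $\Phi$ is convex and differentiable [15], and $\Phi'$ increases from $0$ to $a_*$. It equals $\log2+\beta^2/2$ for $\beta\le1/\sqrt2$ [16], and it is strictly smaller for larger $\beta$ [17]. The strict ordering $\sqrt{2/\pi}<a_*$ follows from the bound $P_*\ge2/\pi$ [16].

**(ii) Optimization.** For each $\varepsilon>0$, there is an algorithm that uses a GOE matrix $W$ only through a bounded number of matrix-vector products and returns $z\in[-1,1]^N$ with $\frac12\langle z,Wz\rangle\ge P_*-\varepsilon$ with high probability. This is the iteration in Theorem 4 of Montanari [18], followed by projection onto the cube.

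That theorem assumes that the Parisi measure is supported on a full interval $[0,q_\beta]$ at all low temperatures. Lopatto [19] proved this assumption. We use these two results only in Theorem 3(b).

**(iii) Rounding.** Given $G$, let $\sigma$ have independent entries with mean $z\in[-1,1]^N$. Then $H(\sigma)=\langle z,Gz\rangle+o(1)$ in probability.

To see this, put $\xi=\sigma-z$. The two cross terms and the off-diagonal part of $\langle\xi,G\xi\rangle$ are centered, with variance $O(1/N)$ when $\|G\|_{\rm op}\le4$. The diagonal part is at most $4\max_i|G_{ii}|=o(1)$.

## Appendix B: Proof of Lemma 8

Fix $\sigma$, the procedure's randomness, and a set $B$ of size $\ell\ge1$. Work first under the original Gaussian law, conditioned on $G^B$.

Let $e_1,\dots,e_T$ be the orthonormalized probes, padded if necessary. Each is determined by $G^B$ and the earlier answers on $B$. The $\ell\times T$ matrix $\Xi$ with columns $\sqrt N(Ge_t)_B$ therefore has independent standard Gaussian entries. The usual tail bound [20] gives

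$$\mathbb P\big(\|\Xi\|_{\rm op}>\sqrt\ell+\sqrt T+\lambda\;\big|\;G^B\big)\le e^{-\lambda^2/2}.$$

Choose $\lambda^2=(16\beta+6)\sqrt{\ell N}$. Now apply Eq. (10) and sum over $\sigma$. Under the law of the pair, the probability that this bound is exceeded while $\|G\|_{\rm op}\le4$ is at most $e^{-3\sqrt{\ell N}}$.

There are at most $(eN/\ell)^\ell\le e^{2\sqrt{\ell N}}$ sets of size $\ell$. The total failure probability is thus at most $Ne^{-\sqrt N}$.

Outside this event, since $\ell,T\le\sqrt{\ell N}$,

$$\|\Xi\|_{\rm op}^2\le3(\ell+T+\lambda^2)\le48(1+\beta)\sqrt{\ell N}.$$

For $v$ in the span of the probes, $\sum_{i\in B}(Gv)_i^2\le\|\Xi\|_{\rm op}^2\|v\|^2$. Dividing by $N$ proves the lemma. ∎

## Appendix C: Upper bound on the number of fixed points

We prove the upper bound in Theorem 2(a) for all nonzero fixed points, stable or not. The idea is that each sign pattern carries few fixed points.

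**A random shift.** Let $\zeta$ be uniform on $[-g/N,g/N]$ and independent of $J$. For each value of $\zeta$, the density of $J$ relative to $J+\zeta I$ has second moment at most $e$. By Cauchy–Schwarz, any set $\mathcal E$ of matrices satisfies

$$\mathbb P(J\in\mathcal E)^2\le e\,\mathbb P(J+\zeta I\in\mathcal E).$$

It therefore suffices to bound the count for the couplings $J+\zeta I$. We work on the event $\|G\|_{\rm op}\le3$. Equation (2) now holds with $s=kq+\zeta$.

**Location of the fixed points.** At a nonzero fixed point, $F=0$ for the shifted couplings. Lemma 5, applied to these couplings with $k=k_a$, gives

$$H(\sigma)\ge a-Cg,\qquad|q-q_0|+r\le C\sqrt g .$$

In particular, $s\in(3/2,2)$.

By Chebyshev's inequality, there is a set $B$ of size exactly $\ell=\lceil CgN\rceil$ outside which $|m_i|\ge3/4$ and $|(Jm)_i|\le\theta$. For $i\notin B$ we have $\cosh^2x_i>2>s$, so

$$m_i=\sigma_i\,\psi\big(\sigma_i(Jm)_i,\,s\big),\qquad i\notin B. \tag{12}$$

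**Multiplicity for fixed $\sigma$ and $B$.** Let $\xi$ equal $J\sigma$ on $B$ and zero elsewhere, and write $J=J^\circ+\xi\sigma^T/N$. The entries $\xi_i$, $i\in B$, are independent $\mathcal N(0,g^2)$ variables, independent of $J^\circ$. Condition on $J^\circ$, which determines $G^B$. We may assume $\|J^\circ\|_{\rm op}\le6g$, since this follows from $\|G\|_{\rm op}\le3$.

Let $y=(x_B,\sqrt Ns)\in\mathbb R^{\ell+1}$. Given $y$, put $m_i=\tanh x_i$ on $B$. Equation (12) involves only $J^\circ$ and is a contraction in the remaining coordinates. It defines $m=m(y)$, which is $C$-Lipschitz in Euclidean norms.

The remaining fixed-point equations say that $\Psi(y)=(\xi_B,\sqrt N\zeta)$, where

$$\Psi(y)=\left(\frac{(x-sm-J^\circ m)_B}{\langle\sigma,m\rangle},\ \sqrt N\big(s-k\|m\|^2\big)\right).$$

All the relevant solutions lie in the open set

$$D=\big\{y:\ \|x_B\|_2<4\sqrt N,\ \ 3/2<s<2,\ \ \langle\sigma,m\rangle>1/2\big\}.$$

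On $D$, the numerator of the first component is $C$-Lipschitz and has Euclidean norm at most $C\sqrt N$. The denominator is $C/\sqrt N$-Lipschitz, and the second component is $C$-Lipschitz. Hence $|\det\nabla\Psi|\le C^{\ell+1}$ almost everywhere on $D$.

The density of $(\xi_B,\sqrt N\zeta)$ is at most $\sqrt N\,g^{-\ell-1}$. The volume of $D$ is at most $\sqrt N\,(CN/\ell)^{\ell/2}$. Let $n(\sigma,B)$ be the number of solutions in $D$, set to zero if $\|J^\circ\|_{\rm op}>6g$. The area formula gives, for large $N$,

$$\mathbb E\big[n(\sigma,B)\,\big|\,J^\circ\big]\le e^{CNg\log(1/g)}. \tag{13}$$

**Summing over patterns.** Choose $\beta\ge0$ with $\Phi(\beta)-\beta a\le S(a)+\varepsilon/2$. Weight Eq. (13) by the Gibbs probability $\mu_{G^B}(\sigma)$, and sum over $\sigma$ and over the $e^{CNg\log(1/g)}$ sets $B$. By Markov's inequality, with high probability,

$$\sum_{B,\sigma}\mu_{G^B}(\sigma)\,n(\sigma,B)\le e^{CNg\log(1/g)} .$$

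For every pattern with $H(\sigma)\ge a-Cg$, Eq. (10) gives

$$\mu_{G^B}(\sigma)\ge\frac{e^{N(\beta a-C\beta\sqrt g)}}{Z(\beta)}.$$

The number of nonzero fixed points is therefore at most

$$Z(\beta)\,e^{N(-\beta a+C(1+\beta)\sqrt g)}.$$

For small $g$, this is at most $e^{N(S(a)+\varepsilon)}$ with high probability. ∎
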